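\documentclass[11pt]{article}
\usepackage[margin=1.2in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs,enumerate}
\usepackage{natbib}
\newcommand{\X}{\mathscr{X}}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\title{Bounded rationality as limited consideration: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
The main theorem of Carpentiere and Petralia (2023) states that twelve properties of choice functions on finite sets are models of limited consideration. We prove it in a few lines, by an argument that applies to every property. We also prove, from the definitions alone, that each of the twelve is characterized by explicit conditions on consideration sets and preference. For eleven of them the conditions are those of the preprint. For list rationality they must be changed, because the conditions given there characterize rationalizable choice.
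\end{abstract}

\section*{Introduction}

A decision maker (DM) with limited consideration looks at part of a menu and picks the best item she sees. \citet[Theorem~1]{CP23}, henceforth CP, show that twelve models of choice can be read in this way. They go through four equivalences between known models and classes of consideration filters. The longest, their Theorem~2 on list rationality, takes seven lemmas and two corollaries. The whole argument also relies on characterization theorems of \citet{Sen71}, \citet{MNO12}, \citet{Y16}, \citet{RS21}, and \citet{GPW23}.

This note makes two simplifications. First, the theorem as stated follows from a single observation: a filter that keeps one item in each menu can explain only one choice function. This also shows that CP's definition does not separate the twelve models from any others. The economic content therefore lies in the description of the filters, and our second simplification concerns that description. We obtain it for all twelve models without using any characterization theorem, mostly by asking which items can be deleted from a menu without changing the choice.

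One description cannot be kept. CP's Theorem~2 is false as stated in the preprint, and three alternatives suffice for a counterexample. We determine which choices its filters do explain, and give conditions that characterize list rationality. CP's Theorem~1 is true as it stands.

\textit{Related literature.--} It is well known that unrestricted consideration explains any choice, since the DM may consider only what she selects; see \citet{MNO12}. Our proof of the main theorem applies this remark to a class of choices. The lower contour filter of Lemma~\ref{lem:delete} comes from \citet{GPW23}, and CP use it too. The arguments for Propositions~\ref{prop:wwarp} and~\ref{prop:short} are essentially those of \citet{CFS13} and \citet{Sen71}, and are included for completeness. Proposition~\ref{prop:sal} is CP's Lemmas~4 and~6, and part of it is due to \citet{GPW23}. Our proof builds the temptation representation directly, with the extension formula of \citet{M34}, instead of comparing axioms.

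A later article, \citet{CP25}, represents models of choice as special cases of limited attention. We have had access only to its abstract, so all numbering, comparisons, and corrections refer to the preprint. That article may well use a pairwise condition for lists like the one in Section~\ref{sub:list}, for which we claim no priority.

Section~\ref{sec:prel} fixes notation. Section~\ref{sec:lc} states the main theorem, and Section~\ref{sec:id} describes the filters. Proofs are collected in the Appendix.

\section{Preliminaries}\label{sec:prel}

Let $X$ be a finite nonempty set, and $\X$ the family of its nonempty subsets, called \textsl{menus}. A \textsl{choice function} $c$ assigns an item $c(A)\in A$ to each menu $A$. A \textsl{choice correspondence} $\Gamma$ assigns to it a nonempty set $\Gamma(A)\subseteq A$. We write $xy$ for $\{x,y\}$ and $A\setminus x$ for $A\setminus\{x\}$, and identify a singleton with its element.

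For an asymmetric relation $\succ$, put $\max(A,\succ)=\{x\in A: y\succ x\text{ for no }y\in A\}$. Partial and linear orders are strict. The symbol $\rhd$ always denotes a linear order, and $x\unrhd y$ means that $x\rhd y$ or $x=y$. A choice function is \textsl{rationalizable} if it equals $\max(\cdot,\rhd)$ for some $\rhd$. It satisfies \textsl{Weak WARP} if, for distinct $x,y\in A\subseteq B$, the equalities $c(B)=c(xy)=x$ imply $c(A)\neq y$.

We use four standard conditions on a choice correspondence.
\begin{description}
\item[Axiom $\alpha$:] if $x\in A\subseteq B$ and $x\in\Gamma(B)$, then $x\in\Gamma(A)$.
\item[Axiom $\gamma$:] $\Gamma(A)\cap\Gamma(B)\subseteq\Gamma(A\cup B)$.
\item[Axiom $\delta$:] if $A\subseteq B$ and $x,y\in\Gamma(A)$ are distinct, then $\Gamma(B)\neq\{x\}$.
\item[Attention:] if $x\in A\setminus\Gamma(A)$, then $\Gamma(A\setminus x)=\Gamma(A)$.
\end{description}

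\section{Limited consideration}\label{sec:lc}

A \textsl{property} is a nonempty proper class of choice functions on finite sets that is closed under relabeling of the items. The next definition combines CP's Definitions~4 and~5.

\begin{definition}\label{def:lc}
Let $\Gamma$ be a choice correspondence and $\succ$ an asymmetric relation. The pair $(\Gamma,\succ)$ \textsl{explains} $c$ if $c(A)=\max(\Gamma(A),\succ)$ for every menu $A$. In that case $\Gamma$ is a \textsl{consideration filter} for $c$. A property $\mathscr P$ is a \textsl{model of limited consideration} if some family $\mathscr F$ of choice correspondences contains
\begin{enumerate}[\rm(i)]
\item a consideration filter for each choice function in $\mathscr P$, and
\item no consideration filter for any choice function outside $\mathscr P$.
\end{enumerate}
\end{definition}

Here are the twelve properties, in CP's order.
\begin{enumerate}[\rm i)]
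\item \textsl{Rationalizability}.
\item \textsl{Categorize-then-choose}: Weak WARP holds.
\item \textsl{Limited attention}: some $(\Gamma,\rhd)$ explains $c$, with $\Gamma$ satisfying Attention.
\item \textsl{Basic rationalization}: some $(\Gamma,\succ)$ explains $c$, with $\Gamma$ satisfying $\alpha$.
\item \textsl{Ordered rationalization}: some $(\Gamma,\rhd)$ explains $c$, with $\Gamma$ satisfying $\alpha$.
\item \textsl{List rationality}: there is a linear order $\mathbf f$ such that $c(A)=c(\{c(A\setminus t),t\})$ whenever $|A|\geq2$ and $t=\min(A,\mathbf f)$.
\item \textsl{Shortlisting}: $c(A)=\max(\max(A,P),\rhd)$ for some partial order $P$ and some $\rhd$.
\item \textsl{Overwhelming choice}: Weak WARP holds.
\item \textsl{Shortlisting with capacity $k$}: some $(\Gamma,\rhd)$ explains $c$, where $\Gamma(A)=A$ if $|A|\leq k$, and otherwise $\Gamma(A)=\max(A,P)$ has at most $k$ items, for a fixed asymmetric $P$.
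\item \textsl{Conspicuity based endogenous reference}: there are a linear order $\gg$ and injective functions $U_r\colon X\to\mathbb R$, for $r\in X$, such that $c(A)=\argmax_{x\in A}U_r(x)$ with $r=\max(A,\gg)$.
\item \textsl{General temptation}: there are $u,v\colon X\to\mathbb R$ and a function $W\colon\mathbb R^2\to\mathbb R_+$, strictly increasing in each coordinate, such that
\[
c(A)=\argmax_{x\in A}W\Big(u(x),\,v(x)-\max_{y\in A}v(y)\Big).
\]
\item \textsl{Limited consideration with capacity $k$}: Weak WARP holds.
\end{enumerate}
We refer to CP for the origins of these models, and follow them in specifying ii), viii), and xii) by Weak WARP.\footnote{If viii) is instead understood as the maximization of a linear order over a filter satisfying $\alpha$, it coincides with v). Theorem~\ref{thm:main} does not depend on such choices of formulation.}

\begin{theorem}\label{thm:main}
Every property of choice functions is a model of limited consideration. In particular, properties {\rm i)--xii)} are.
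\end{theorem}

The proof takes for $\mathscr F$ the correspondences $A\mapsto\{c(A)\}$ with $c$ in $\mathscr P$. It uses nothing from the next section.

\section{Identification of consideration sets}\label{sec:id}

CP also ask what the filters of each model have in common. Their answers are conditions on a filter and a preference, stated without reference to $c$, that generate exactly the choices in the model. Properties iii), iv), v), and ix) are defined by such conditions. We treat the other eight.

\subsection{Rational limited consideration}

The first result covers ii), viii), and xii). The second covers vii), and is CP's Lemma~2.

\begin{proposition}\label{prop:wwarp}
A choice function satisfies Weak WARP if and only if it is explained by some $(\Gamma,\succ)$ with $\Gamma$ satisfying $\alpha$.
\end{proposition}

\begin{proposition}\label{prop:short}
A choice function is a shortlisting if and only if it is explained by some $(\Gamma,\rhd)$ with $\Gamma$ satisfying $\alpha$, $\gamma$, and $\delta$.
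\end{proposition}

\subsection{Salient limited attention}

In the next two classes, only extreme items influence what else the DM notices.

\begin{definition}[\citealp{GPW23}; CP]
A pair $(\Gamma,\rhd)$ is \textsl{selective} if $\Gamma(A\setminus x)=\Gamma(A)\setminus x$ for every menu $A$ and every $x\in A$ other than $\max(\Gamma(A),\rhd)$. It is \textsl{salient} if this equality holds for every $x\in A$ other than $\max(\Gamma(A),\rhd)$ and $\min(A,\rhd)$.
\end{definition}

\begin{proposition}\label{prop:sal}
A choice function $c$ is rationalizable if and only if a selective pair explains it. Moreover, the following are equivalent:
\begin{enumerate}[\rm(1)]
\item a salient pair explains $c$;
\item $c$ has a conspicuity based endogenous reference representation;
\item $c$ has a general temptation representation.
\end{enumerate}
\end{proposition}

\subsection{Competitive limited attention}\label{sub:list}

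It remains to treat list rationality. In CP's Definition~12, a choice has \textsl{competitive limited attention} if it is explained by a pair $(\Gamma,\rhd)$ such that:
\begin{enumerate}[\rm(a)]
\item $\Gamma$ satisfies Attention;
\item if $m=\min(A,\rhd)$, then $\Gamma(A)=\{m\}$ or $\Gamma(A\setminus m)=\Gamma(A)\setminus m$;
\item if $y\rhd x$ and $y\notin\Gamma(xy)$, then $y\notin\Gamma(B)$ for every menu $B$ with best item $y$ and worst item $x$.
\end{enumerate}
Their Theorem~2 asserts that these are exactly the list rational choices. The conditions are too strong for this.

\begin{proposition}\label{prop:collapse}
A choice function is explained by a pair satisfying {\rm(a)--(c)} if and only if it is rationalizable.
\end{proposition}

\begin{example}
On $X=\{x,y,z\}$, let $c(xy)=x$, $c(yz)=y$, and $c(xz)=c(xyz)=z$. This choice is list rational for $x\,\mathbf f\,y\,\mathbf f\,z$. It is not rationalizable, since $c(xyz)=z$ and $c(yz)=y$. Hence it does not have competitive limited attention.\footnote{The step of CP's proof that fails is the inclusion of the revealed-to-follow relation of \citet{Y16} in $\mathbf f$. When $\min(A,\mathbf f)$ is the last item examined, that relation lies in the reverse of $\mathbf f$. In the example $z$ is revealed to follow $x$, while $x\,\mathbf f\,z$.}
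\end{example}

The idea of pairwise competition for attention survives if (b) and (c) are replaced by one condition: the best item of a menu is noticed exactly when it would be noticed next to its strongest rival.

\begin{definition}
A pair $(\Gamma,\rhd)$ satisfies \textsl{Rivalry} if, for every menu $A$ with $|A|\geq 2$,
\[
t\in\Gamma(A)\iff t\in\Gamma(ty),\qquad\text{where }t=\max(A,\rhd)\text{ and }y=\max(\Gamma(A\setminus t),\rhd).
\]
\end{definition}

\begin{theorem}\label{thm:list}
A choice function is list rational with list $\mathbf f$ if and only if it is explained by a pair $(\Gamma,\rhd)$ satisfying Attention and Rivalry, where $\rhd$ is the reverse of $\mathbf f$.
\end{theorem}

Table~\ref{tab} accounts for all twelve properties.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Property & Conditions & Preference & Source\\
\hline
i) & selective & linear & Proposition~\ref{prop:sal}\\
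ii), viii), xii) & $\alpha$ & asymmetric & Proposition~\ref{prop:wwarp}\\
iii) & Attention & linear & definition\\
iv) & $\alpha$ & asymmetric & definition\\
v) & $\alpha$ & linear & definition\\
vi) & Attention, Rivalry & linear & Theorem~\ref{thm:list}\\
vii) & $\alpha,\gamma,\delta$ & linear & Proposition~\ref{prop:short}\\
ix) & shortlist with capacity $k$ & linear & definition\\
x), xi) & salient & linear & Proposition~\ref{prop:sal}\\
\hline
\end{tabular}
\caption{A choice function has the property in a given row if and only if it is explained by a pair of the kind described in that row.}\label{tab}
\end{table}

\section*{Appendix: proofs}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $c$ in $\mathscr P$ put $\Gamma_c(A)=\{c(A)\}$, and let $\mathscr F=\{\Gamma_c:c\in\mathscr P\}$. For every asymmetric $\succ$ and every menu $A$ we have $\max(\Gamma_c(A),\succ)=\{c(A)\}$. So $\Gamma_c$ is a consideration filter for $c$ and for no other choice function. This gives both (i) and (ii) of Definition~\ref{def:lc}.
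\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:wwarp}]
$(\Longrightarrow)$. Let $\Gamma(A)=\{x\in A:x=c(B)\text{ for some }B\supseteq A\}$. This correspondence satisfies $\alpha$, and $c(A)\in\Gamma(A)$. For distinct items, put $x\succ y$ if $c(xy)=x$. The relation $\succ$ is asymmetric, and Weak WARP gives $c(A)\succ x$ for every other $x\in\Gamma(A)$. Thus $(\Gamma,\succ)$ explains $c$.

$(\Longleftarrow)$. Suppose $x,y\in A\subseteq B$ are distinct, $c(B)=c(xy)=x$, and $c(A)=y$. Axiom $\alpha$ gives $x\in\Gamma(A)$ and $y\in\Gamma(xy)$. Since $y$ is not maximal in $\Gamma(xy)$, we have $x\succ y$. Then $y$ is not maximal in $\Gamma(A)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:short}]
$(\Longrightarrow)$. Take $\Gamma=\max(\cdot,P)$, which clearly satisfies $\alpha$ and $\gamma$. If $\Gamma(B)=\{x\}$, then finiteness and transitivity give $xPy$ for every other $y\in B$. So $\delta$ holds.

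$(\Longleftarrow)$. Put $xPy$ if $y\notin\Gamma(xy)$. This is asymmetric because $\Gamma(xy)$ is nonempty. Axiom $\alpha$ gives $\Gamma(A)\subseteq\max(A,P)$. Conversely, if $x\in\max(A,P)$, then $x\in\Gamma(xy)$ for all $y\in A$, and $\gamma$ gives $x\in\Gamma(A)$. Finally, if $xPyPz$, then $\Gamma(xyz)=\{x\}$. Hence $x\in\Gamma(xz)$ by $\alpha$, and $z\notin\Gamma(xz)$ by $\delta$. So $P$ is transitive.
\end{proof}

The remaining proofs use two elementary lemmas. The first passes between deleting an item from a filter and deleting it from a menu. Given $c$ and $\rhd$, put
\[
\Gamma_\rhd(A)=\{z\in A:c(A)\unrhd z\},
\]
and note that $(\Gamma_\rhd,\rhd)$ always explains $c$.

\begin{lemma}\label{lem:delete}
Let $x\in A\setminus c(A)$.
\begin{enumerate}[\rm(1)]
\item If $(\Gamma,\rhd)$ explains $c$ and $\Gamma(A\setminus x)=\Gamma(A)\setminus x$, then $c(A\setminus x)=c(A)$.
\item If $c(A\setminus x)=c(A)$, then $\Gamma_\rhd(A\setminus x)=\Gamma_\rhd(A)\setminus x$.
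\end{enumerate}
\end{lemma}

\begin{proof}
For (1), the maximum of $\Gamma(A)$ is unaffected by removing a different item. For (2), both sides equal $\{z\in A\setminus x:c(A)\unrhd z\}$.
\end{proof}

The second lemma is the usual construction of a ranking by repeated choice.

\begin{lemma}\label{lem:rank}
Let $Y$ be a menu, let $R\subseteq Y$, and let $\mathscr D$ be the family of menus $A$ with $R\subseteq A\subseteq Y$. Suppose $c(A\setminus x)=c(A)$ whenever $A\in\mathscr D$, $x\in A\setminus R$, and $x\neq c(A)$. Then there is an injective $U\colon X\to\mathbb R$ such that $c(A)=\argmax_{x\in A}U(x)$ for all $A\in\mathscr D$.
\end{lemma}

\begin{proof}
Put $Y_1=Y$, $y_i=c(Y_i)$, and $Y_{i+1}=Y_i\setminus y_i$. Stop as soon as $y_i\in R$ or $Y$ is exhausted. Let $U$ rank $y_1,y_2,\dots$ in decreasing order, above all other items. Every $A\in\mathscr D$ contains some $y_i$. For the least such $i$ we have $A\subseteq Y_i$, and deleting the items of $Y_i\setminus A$ one at a time gives $c(A)=y_i=\argmax_{x\in A}U(x)$.
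\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sal}]
If $\rhd$ rationalizes $c$, then $\Gamma(A)=A$ gives a selective pair. If a selective pair explains $c$, then by Lemma~\ref{lem:delete}(1) we can apply Lemma~\ref{lem:rank} with $R=\varnothing$ and $Y=X$, so $c$ is rationalizable.

$(1)\Rightarrow(2)$. Fix $r\in X$. The menus with worst item $r$ are those between $R=\{r\}$ and $Y=\{x:x\unrhd r\}$. By Lemmas~\ref{lem:delete}(1) and~\ref{lem:rank}, $c$ maximizes an injective $U_r$ on these menus. Let $\gg$ be the reverse of $\rhd$.

$(2)\Rightarrow(3)$. Label the items $1,\dots,n$ so that $\gg$ is $>$, and rescale each $U_r$ to take values in $(0,1)$. The integer points $p_{x,r}=(-x,\,x-r)$, for $x,r\in X$, are distinct. Define
\[
g(p)=\max_{x,r\in X}\big(U_r(x)-\|p-p_{x,r}\|_1\big),\qquad
W(s,t)=\exp\big(2s+2t+g(s,t)\big).
\]
The function $g$ is $1$-Lipschitz in each coordinate, so $W$ is positive and strictly increasing in each coordinate. Also $g(p_{x,r})=U_r(x)$, because all other terms of the maximum are negative at that point. Take $u(x)=-x$ and $v(x)=x$. If $r=\max(A,\gg)$, the score of $x\in A$ is
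\[
W(p_{x,r})=e^{-2r}e^{U_r(x)},
\]
whose unique maximizer in $A$ is $c(A)$.

$(3)\Rightarrow(1)$. Choose $\rhd$ so that $v(x)<v(y)$ implies $x\rhd y$. Then $\min(A,\rhd)$ maximizes $v$ on $A$. Deleting an item other than $\min(A,\rhd)$ and $c(A)$ therefore preserves all remaining scores, and hence the choice. By Lemma~\ref{lem:delete}(2), $(\Gamma_\rhd,\rhd)$ is salient.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:collapse}]
$(\Longleftarrow)$. The filter $\Gamma(A)=A$ satisfies (a)--(c).

$(\Longrightarrow)$. By Lemma~\ref{lem:delete}(1), two kinds of deletion preserve the choice. By (a), we may delete any item better than the chosen one, since it is not considered. By (b), we may delete the worst item whenever it is not chosen.

Let $y=c(A)$ and $z\in A\setminus y$. We claim that $c(yz)=y$. If $z\rhd y$, delete the items below $y$, from the bottom up, and then the items above $y$ other than $z$. This gives the claim. If $y\rhd z$, delete the items below $z$ and the items above $y$. The remaining menu $B$ has best item $y$ and worst item $z$, and $y=c(B)\in\Gamma(B)$. By (c), $y\in\Gamma(yz)$, so again $c(yz)=y$.

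If $c(A\setminus x)\neq c(A)$ for some $x\in A\setminus c(A)$, the claim would make each of these two choices the one selected from their pair, which is impossible. So Lemma~\ref{lem:rank} applies with $R=\varnothing$ and $Y=X$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
For a menu $A$ with $|A|\geq2$, write $t=\max(A,\rhd)$ and $y=c(A\setminus t)$. List rationality says that $c(A)=c(ty)$. In any pair $(\Gamma,\rhd)$ explaining $c$, the best item of a menu is considered if and only if it is chosen. For such a pair, Rivalry thus says exactly that
\begin{equation}\label{eq:riv}
c(A)=t\iff c(ty)=t.\tag{$*$}
\end{equation}

$(\Longleftarrow)$. If $c(A)=t$, then $c(ty)=t$ by \eqref{eq:riv}. Otherwise $t\notin\Gamma(A)$, so Attention gives $c(A)=y$, while \eqref{eq:riv} gives $c(ty)=y$. In both cases $c(A)=c(ty)$.

$(\Longrightarrow)$. Take $\Gamma=\Gamma_\rhd$. The equality $c(A)=c(ty)$ gives \eqref{eq:riv}. Iterating it shows that $c(A)$ is found by scanning $A$ from worst to best, comparing each new item with the current survivor. An item $x\in A\setminus\Gamma_\rhd(A)$ arrives after the final survivor $c(A)$, so it loses on arrival, and skipping it changes no other comparison. Hence $c(A\setminus x)=c(A)$, and Lemma~\ref{lem:delete}(2) gives Attention.
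\end{proof}

\end{document}
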